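# UWB and IMU Data Fusion with Unknown Time-Varying Covariance: Lower Bounds and an Order-Optimal Filter for the Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much velocity accuracy a navigation filter must give up when the noise covariance of its Inertial Measurement Unit (IMU) is unknown and varies in time. The setting is sampled fusion with Ultra-wideband (UWB) position fixes. The attitude and the UWB noise variance are known, the accelerometer acts as an input, and the noises are independent and Gaussian. The loss is the mean square error accumulated over $T$ samples, and the benchmark is the Kalman filter that is told the covariance sequence. If the normalized accelerometer noise variance is an arbitrary sequence in $[\sigma/\kappa,\sigma]$ with $\sigma\le1$, the best worst-case ratio to the benchmark has exact order

$$\big[\ln(2+\min\{\kappa,\,T\sigma^{3/4}\})\big]^{1/3}.$$

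The lower bound holds for every causal filter. The upper bound is attained by one filter that knows none of $T,\sigma,\kappa$ and stores $O(\ln T)$ numbers. Over long horizons, linear filters lose a factor of order at least $\kappa^{3/16}$. For a chain of $n$ integrators driven by one noise source, the exponent for the $d$th derivative, $1\le d<n$, is exactly $1-2d/(2n-1)$. In a linearized hover model with gyroscope noise only, this gives $1/5$ for the tilt. If accelerometer noise of unknown variance is also present, and both variances may drop to zero, the ratio for the tilt grows at least like $\ln T$.

## I. Introduction

Vehicles that operate without satellite signals often navigate by combining an IMU with UWB ranging. The UWB system reports position, while the velocity needed by the controller is a hidden state. How well it can be inferred depends on the IMU noise, which changes with vibration and operating conditions. Hashim, Eltoukhy, and Vamvoudakis [1] describe this noise by an unknown, bounded, time-varying covariance, and give a mean square ultimate bound governed by its supremum. Such a bound is the same for a vehicle that shakes throughout its mission and for one that shakes for a second. The strongest possible improvement would replace it by the error of the Kalman filter tuned to the actual covariance sequence. This paper asks how closely that error can be approached.

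Adaptive Kalman-type filters identify the covariance [2], switch among models [3], or track it by variational methods [4]. Online learning gives regret bounds for unknown time-invariant systems [5], [6] and pathlength bounds for arbitrary disturbances [7]. The closest guarantees come from nonparametric estimation. Baby and Wang [8] and Chatterjee and Goswami [9] forecast piecewise polynomial signals at optimal rates up to logarithmic factors. Their bounds concern the measured signal rather than its derivatives. Lepski's method [10] and its local polynomial version [11] select a window at the cost of inflating the noise variance by a logarithm. These works do not determine the cost of an arbitrary unknown covariance sequence for a hidden state.

Several ideas below are borrowed. The selection rule is of Lepski type, with scale-dependent thresholds as in [12]. The lower bounds use the constrained risk inequality of Brown and Low [13]. The fractional powers of the logarithm have the same origin as the delay in detecting a change whose effect grows with time [14]. The main additional work is to compare a filter with the Kalman filter for *every* covariance sequence, without losing a further logarithm.

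Under the linear Gaussian model of Section III, the contributions are as follows:

1. Every causal filter is shown to lose an unbounded factor on each hidden state as the horizon and the range of the noise grow. For velocity, the factor is the cube root of a logarithm.
2. A filter that needs no information about the covariance attains this order for all hidden states and all horizons at once.
3. Linear filters are shown to lose a power of the noise range over long horizons. This class includes the sampled translational filter of [1] when the attitude is exact.
4. A second unknown noise source is shown to raise the exponent for the tilt from $1/5$ to at least $1$.

Section II collects notation and standard facts. Section III formulates the problem and studies the Kalman benchmark. Section IV presents the filter, and Section V proves the lower bounds. Section VI treats tilt determination, and Section VII concludes. The Appendix proves a summation inequality.

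## II. Preliminaries

**Table I: Nomenclature**

| Symbol | Meaning |
|---|---|
| $n\ge2$, $\nu\ge1$ | Number of integrators, spatial dimension |
| $d\in\{1,\dots,n-1\}$ | Order of the estimated derivative |
| $\alpha,\ \gamma$ | $2d+1$ and $2(n-1-d)$, so $\alpha+\gamma=2n-1$ |
| $\beta,\ \theta$ | $\alpha/(2n)$ and $(\gamma+1)/(2n-1)=1-2d/(2n-1)$ |
| $j_0,\ k_0$ | $\lceil\log_2n\rceil$ and $2^{j_0}$ |
| $\rho_s$ | Age $k-s+1$ of sample $s$ at time $k$ |

The letters $c$ and $C$ denote positive constants that depend only on $n$ and $\nu$ and may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Cb$. Intervals of sample indices contain integers only.

Let $p$ be the least squares polynomial of degree less than $n$ fitted to data $f_t$ on $N\ge n$ consecutive integers in $(k-2N,k]$. Then

$$p^{(r)}(k)=\sum_t a_{r,t}f_t,\qquad |a_{r,t}|\le CN^{-r-1},\qquad 0\le r<n. \tag{1}$$

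To see this, rescale the sample points to $[0,1)$. The normalized Gram matrices of the monomials are invertible and converge to the Hilbert matrix, so their inverses are uniformly bounded.

A centered Gaussian vector $\xi\in\mathbb R^m$ with covariance at most $C_1\mathbf I$ satisfies

$$\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2,\qquad \mathbb P(\|\xi\|^2>x)\le2^{m/2}e^{-x/(4C_1)}. \tag{2}$$

**Lemma 1** (a form of [13])**.** *Let $\mathbb P_1\ll\mathbb P_0$ and $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le\chi$. For every estimator $\hat x$ and vector $v$,*

$$\mathbb E_1\|\hat x-v\|^2+\chi\,\mathbb E_0\|\hat x\|^2\ge\|v\|^2/2 .$$

*Proof.* By Cauchy–Schwarz,

$$\|v\|\le\mathbb E_1\|\hat x-v\|+\mathbb E_1\|\hat x\|\le(\mathbb E_1\|\hat x-v\|^2)^{1/2}+(\chi\,\mathbb E_0\|\hat x\|^2)^{1/2}.$$

Squaring gives the claim. ∎

## III. Problem Formulation

### A. UWB and IMU Measurements

Consider the translational kinematics

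$$\dot P=V,\qquad \dot V=R(a_m-n_a)+\vec{\mathtt g}.$$

As in the stochastic model of [1], the accelerometer reading $a_m$ is an input and the noise $n_a$ drives the state. The reading itself therefore carries no information about the noise covariance. The attitude $R$ is known. The terms $Ra_m$ and $Rn_a$ are held constant over each sampling period $\Delta t$.

The analysis in [1] takes the reconstructed UWB position to be exact. Here it carries white Gaussian noise of known covariance $\delta^2\mathbf I$.

Subtract the dead-reckoned position, and measure time in units of $\Delta t$ and length in units of $\delta$. The resulting error $X$ satisfies $\ddot X=w_s$ on $(s-1,s)$, where $w_s$ has covariance

$$\Sigma_s=\Delta t^4\delta^{-2}R_s\,\mathrm{Cov}(n_{a,s})R_s^\top .$$

Estimating $V$ is then the same as estimating $\dot X$.

### B. Navigation Error Model

More generally, let $X$ be the output of $n$ integrators in $\mathbb R^\nu$:

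$$X(t)=X_0(t)+\sum_{s\ge1}g_s(t)w_s,\qquad g_s(t)=\int_{s-1}^s\frac{(t-u)_+^{n-1}}{(n-1)!}\,du, \tag{3}$$

$$y_k=X(k)+z_k,\qquad k=0,1,2,\dots$$

The unknown polynomial $X_0$ has degree less than $n$ and represents the initial state. Velocity estimation is the case $n=2$, $d=1$, $\nu=3$.

The function $g_s$ is nondecreasing and vanishes for $t\le s-1$. For $t\ge s$ it is a polynomial whose $(n-1)$th derivative equals $1$. For integers $k\ge s$,

$$c\rho_s^{\,n-1-r}\le g_s^{(r)}(k)\le\rho_s^{\,n-1-r},\qquad 0\le r<n. \tag{4}$$

**Assumption 1.** The vectors $w_s\sim\mathcal N(0,\Sigma_s)$ and $z_k\sim\mathcal N(0,\mathbf I)$ are independent. The matrices $\Sigma_s$ are deterministic, and $q_s=\mathrm{Tr}\,\Sigma_s\le\sigma$ for some $\sigma\in(0,1]$.

No regularity in $s$ is required. For $\Delta t=0.01$ s and $\delta=0.1$ m, the condition $q_s\le1$ only asks that the root mean square accelerometer noise be at most $10^3$ m/s². Set $q_s=0$ for $s\le0$.

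### C. Price of an Unknown Covariance

A filter produces an estimate $\hat x_k$ of $X^{(d)}(k)$ from $y_0,\dots,y_k$. For $T\ge k_0$, its loss is

$$J=\sup_{X_0}\sum_{k=k_0}^T\mathbb E\|\hat x_k-X^{(d)}(k)\|^2 .$$

Let $K_k$ be the mean square error of the Kalman filter that knows $(\Sigma_s)$ and has a diffuse initial condition. This is the best linear estimator that is unbiased for every $X_0$. Put $J^*=\sum_{k=k_0}^TK_k$. Since $K_k$ is the limit of the Bayes risks under increasingly wide Gaussian priors on $X_0$, every filter has $J\ge J^*$.

**Definition 1.** For $\kappa\in[1,\infty]$, the *price* is

$$\mathcal P(T,\sigma,\kappa)=\inf_{\text{filters}}\ \ \sup_{(\Sigma_s):\ \sigma/\kappa\le q_s\le\sigma}\ \frac{J}{J^*}.$$

The filters in the infimum may depend on $T$, $\sigma$, and $\kappa$.

### D. The Kalman Benchmark

For integers $m\ge1$ and real $L\ge1$, define

$$D_k(m)=\sum_{k-m<s\le k}q_s\rho_s^\gamma,\qquad H_k(L)=\max_{m\ge1}\min\{D_k(m),\,Lm^{-\alpha}\}.$$

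Here $D_k(m)$ measures the drift of the hidden state over the last $m$ samples. The term $Lm^{-\alpha}$ is the order of the error of a fit to $m$ measurements of variance $L$.

**Lemma 2.** *For $k\ge k_0$, one has $K_k\ge c\,(H_k(1)+k^{-\alpha})$.*

*Proof.* Fix $m$, and reveal $X_0$ and all $w_s$ with $s\le k-m$. Write the remaining noises as $w_s=\Sigma_s^{1/2}\xi_s$ with $\xi$ standard Gaussian. After known terms are removed, the data are $G\xi+z$ and the target is $U\xi$ for some matrices $G$ and $U$. By (4),

$$\|U\|_F^2\ge cD_k(m),\qquad \|G\|_F^2\le\sum_{k-m<s\le k}q_s\rho_s^{2n-1}\le m^\alpha D_k(m).$$

The posterior covariance of $\xi$ is $(\mathbf I+G^\top G)^{-1}\succeq(1+\|G\|_F^2)^{-1}\mathbf I$. Hence

$$K_k\ge \frac{cD_k(m)}{1+m^\alpha D_k(m)}\ge\frac c2\min\{D_k(m),m^{-\alpha}\}.$$

Next write the Kalman estimate as $\sum_tB_ty_t$. Unbiasedness for $X_0(t)=(t-k)^de_1$ gives $\|\sum_t(t-k)^dB_te_1\|=d!$. By Cauchy–Schwarz, the measurement noise contributes $\sum_t\|B_t\|_F^2\ge ck^{-\alpha}$ to $K_k$. ∎

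Suppose $q_s\ge q>0$ for all $s\ge1$, and take $m=\lceil q^{-1/(2n)}\rceil$. If $m\le k$, then $H_k(1)\ge cq^\beta$. Otherwise $k^{-\alpha}\ge cq^\beta$. Also $K_{k_0}\ge c$ for every covariance sequence. Thus

$$J^*\ge c\,(1+Tq^\beta), \tag{5}$$

and this remains true for $q=0$.

At a single time, $H_k(L)$ can be as large as $LH_k(1)$. The next lemma, proved in the Appendix, shows that this cannot happen on average. It is the source of the exponent $\theta$ in the upper bound.

**Lemma 3.** *If $q_s\le1$ for all $s$, then for every $T$ and $L\ge1$,*

$$\sum_{k=1}^TH_k(L)\le CL^\theta\sum_{k=1}^TH_k(1).$$

## IV. Multiscale Navigation Filter

At time $k\ge k_0$, the *available levels* are $j_0\le j\le\lfloor\log_2k\rfloor$. Level $j$ uses the last completed dyadic block,

$$\mathcal I_j=[t_j,\ t_j+2^j),\qquad t_j=2^j\big(\lfloor k/2^j\rfloor-1\big).$$

Note that $t_j>k-2^{j+1}$ and that $t_j$ is nonincreasing in $j$. Let $p_j$ be the least squares polynomial of degree less than $n$ fitted to $y$ on $\mathcal I_j$. For a polynomial $p$, put

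$$\|p\|_i^2=\sum_{r=0}^{n-1}2^{(2r+1)i}\|p^{(r)}(k)\|^2 .$$

Call level $j$ *admissible* if

$$\|p_i-p_j\|_i^2\le A\,(j-i)\qquad\text{for all } j_0\le i<j. \tag{6}$$

Level $j_0$ is always admissible. The filter selects the largest admissible level $\hat\jmath$ and outputs

$$\hat x_k=p_{\hat\jmath}^{(d)}(k). \tag{7}$$

The fits reproduce polynomials, so neither $\hat\jmath$ nor the estimation error depends on $X_0$.

**Theorem 1.** *There is a constant $A$, depending only on $n$ and $\nu$, for which the following holds. Under Assumption 1, for every $T\ge k_0$ and $1\le d<n$, the filter (6)–(7) satisfies*

$$J\le C\,J^*\Big[\ln\Big(2+\frac{T\sigma^\beta}{J^*}\Big)\Big]^{\theta}. \tag{8}$$

The quantity $T\sigma^\beta$ is the long-run order of the Kalman loss when the noise stays at its upper bound. The filter thus pays only for the logarithm of the improvement that the actual sequence allows. The proof uses two lemmas.

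### A. Errors of the Individual Levels

Let $\varepsilon_j=p_j^{(d)}(k)-X^{(d)}(k)$.

**Lemma 4.** *For available levels $i'\le i$,*

$$\mathbb E\max_{i'\le j\le i}\|\varepsilon_j\|^2\le C\big(2^{-\alpha i'}+D_k(2^{i+1})\big).$$

*Proof.* For $s\le t_j$, the function $g_s$ is a polynomial on $[t_j,k]$, so $w_s$ does not enter $\varepsilon_j$. Therefore

$$\varepsilon_j=\zeta_j+F_j-\Psi_j,\qquad \Psi_j=\sum_{t_j<s\le k}g_s^{(d)}(k)w_s ,$$

where $\zeta_j$ and $F_j$ are the $d$th derivatives at $k$ of the fits to $z$ and to $\sum_{t_j<s\le k}g_sw_s$.

By (1), $\mathbb E\|\zeta_j\|^2\le C2^{-\alpha j}$, which sums to at most $C2^{-\alpha i'}$. By (1) and (4), the coefficient of $w_s$ in $F_j$ is at most $C2^{-dj}\rho_s^{n-1}$ in absolute value, and it vanishes unless $\rho_s<2^{j+1}$. Since $d\ge1$, summing a geometric series gives $\sum_{j\le i}\mathbb E\|F_j\|^2\le CD_k(2^{i+1})$. Finally, $\Psi_j$ is a martingale in $j$, so Doob's inequality gives $\mathbb E\max_{j\le i}\|\Psi_j\|^2\le4D_k(2^{i+1})$. ∎

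Define $j_\sigma=\max\{j_0,\lfloor(2n)^{-1}\log_2(1/\sigma)\rfloor\}$. Then

$$\sigma\asymp2^{-2nj_\sigma},\qquad \sigma^\beta\asymp2^{-\alpha j_\sigma},\qquad D_k(2^{j+1})\le C2^{-\alpha j}\ \text{ for }j\le j_\sigma .$$

Let $j_L$ be the largest available level $j$ such that $j\le j_\sigma$ or $D_k(2^{j+1})\le L2^{-\alpha j}$. In either case $D_k(2^{j_L+1})\le CL2^{-\alpha j_L}$. Taking $m=2^{j_L+1}$ in the definition of $H_k$ yields

$$D_k(2^{j_L+1})\le C\min\{L2^{-\alpha j_L},\,H_k(L)\}. \tag{9}$$

If $j_L$ is not the top level, then $j_L+1$ fails both conditions. Taking $m=2^{j_L+2}$ gives

$$j_L\ge j_\sigma\quad\text{and}\quad L2^{-\alpha j_L}\le CH_k(L)\qquad\text{if }j_L<\lfloor\log_2k\rfloor. \tag{10}$$

Write $j^*$ for $j_L$ with $L=1$. Then $j^*\le j_L$ for all $L\ge1$. By (10), $2^{-\alpha j^*}\le C(H_k(1)+k^{-\alpha})$. The estimator at level $j^*$ is linear and unbiased, so Lemma 4 and (9) give $K_k\le C2^{-\alpha j^*}$. Together with Lemma 2, this identifies the benchmark:

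$$K_k\asymp H_k(1)+k^{-\alpha}\asymp2^{-\alpha j^*}. \tag{11}$$

### B. False Rejections

**Lemma 5.** *If $A$ is large enough in terms of $n$ and $\nu$, then $\mathbb P(\hat\jmath\le j^*-m)\le2\cdot2^{-4nm}$ for all $m\ge1$.*

*Proof.* On $[t_{j^*},k]$, write $X=\pi+\sum_{t_{j^*}<s\le k}g_sw_s$, where $\pi$ is a polynomial. For $i\le j^*$, let $\xi_i\in\mathbb R^{n\nu}$ collect the vectors $2^{(2r+1)i/2}(p_i-\pi)^{(r)}(k)$, so that $\|\xi_i\|=\|p_i-\pi\|_i$. It is the sum of independent centered Gaussian parts $\xi_i^z$ and $\xi_i^w$, due to $z$ and $w$.

Let $Z(u)=\sum_{k-u<t\le k}\|z_t\|$, with $z_t=0$ for $t<0$. By (1) and Hardy's inequality,

$$\sum_i\|\xi_i^z\|^2\le C\sum_i2^{-i}Z(2^{i+1})^2\le C\sum_{u\ge1}\frac{Z(u)^2}{u^2}\le C\sum_{t\le k}\|z_t\|^2 .$$

The linear map $z\mapsto(\xi_i^z)_i$ thus has norm at most $C$. By (1), (4), and (9),

$$\mathbb E\|\xi_i^w\|^2\le C2^i\sum_{t_{j^*}<s\le k}q_s\rho_s^{2n-2}\le C2^{i+2dj^*}D_k(2^{j^*+1})\le C2^{i-j^*}.$$

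This is summable over $i\le j^*$. Hence the joint covariance of $(\xi_i)_{i\le j^*}$ is at most $C_1\mathbf I$, with $C_1$ depending only on $n$ and $\nu$.

If $j\le j^*$ is inadmissible, then some $i<j$ satisfies

$$A(j-i)<\|p_i-p_j\|_i^2\le2\|\xi_i\|^2+2\|\xi_j\|^2 ,$$

because $\|\cdot\|_i\le\|\cdot\|_j$. On the event $\hat\jmath\le j^*-m$, every level in $(j^*-m,j^*]$ is inadmissible. Start at $j^*$ and pass repeatedly from $j$ to such an $i$, until a level $j^*-S$ with $S\ge m$ is reached. Adding the inequalities gives

$$\sum_{i=j^*-S}^{j^*}\|\xi_i\|^2>AS/4 .$$

For fixed $S$, (2) bounds the probability of this event by $2^{n\nu(S+1)/2}e^{-AS/(16C_1)}$. This is at most $2^{-4nS}$ when $A$ is large. Sum over $S\ge m$. ∎

### C. Proof of Theorem 1

Fix an integer $L\ge1$, which is used only in the analysis. The error is split into three cases according to $\hat\jmath$.

*Case 1: $\hat\jmath<j^*$.* Lemma 4 and (9) give $\mathbb E\|\varepsilon_{j^*-m}\|^2\le C2^{-\alpha(j^*-m)}$. By Cauchy–Schwarz, (2), Lemma 5, and $\alpha<2n$,

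$$\mathbb E\big[\|\varepsilon_{\hat\jmath}\|^2;\ \hat\jmath<j^*\big]\le C\sum_{m\ge1}2^{-\alpha(j^*-m)}2^{-2nm}\le CK_k .$$

*Case 2: $j^*\le\hat\jmath\le j_\sigma+L$.* By Lemma 4, (9), and (11),

$$\mathbb E\max_{j^*\le j\le j_L}\|\varepsilon_j\|^2\le C\big(K_k+H_k(L)\big).$$

This covers $\hat\jmath\le j_L$. If $\hat\jmath>j_L$, then (10) applies and $\hat\jmath-j_L\le L$. Admissibility gives

$$\|\varepsilon_{\hat\jmath}-\varepsilon_{j_L}\|^2\le AL2^{-\alpha j_L}\le CH_k(L).$$

Now sum over $k$. Since $H_k(1)\le1$ and $J^*\ge c$, Lemma 2 gives $\sum_{k=1}^TH_k(1)\le CJ^*$. By Lemma 3, Cases 1 and 2 contribute at most $CL^\theta J^*$.

*Case 3: $\hat\jmath=j=j_\sigma+l$ with $l>L$.* The thresholds are now large. However, such a level is unlikely to pass its tests once much noise has accumulated after its block.

Put $i=j_\sigma+\lfloor l/(8n)\rfloor<j$. On $\{\hat\jmath=j\}$, condition (6) gives

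$$\|\varepsilon_j\|^2\le2\|\varepsilon_i\|^2+2Al2^{-\alpha i},\qquad \|p_i^{(n-1)}-p_j^{(n-1)}\|\le a:=\big(Al\,2^{-(2n-1)i}\big)^{1/2}. \tag{12}$$

Let $u=t_j+2^j$, and consider the noises $w_s$ with $u\le s\le k-2^{i+1}$. They affect neither $p_j$ nor $\varepsilon_i$, and they shift $p_i^{(n-1)}$ by exactly their sum $W$.

Let $Q_k=\mathrm{Tr}\,\mathrm{Cov}(W)$, which is zero if there are no such indices. In some direction $W$ has variance at least $Q_k/\nu$. Conditionally on all other noises, the second inequality in (12) therefore has probability at most $C\min\{1,a/\sqrt{Q_k}\}$. By Lemma 4,

$$\mathbb E\big[\|\varepsilon_j\|^2;\ \hat\jmath=j\big]\le Cl2^{-\alpha i}+CD_k(2^{i+1})\min\{1,a/\sqrt{Q_k}\}. \tag{13}$$

The index $u$ stays fixed while $k$ runs through $[u,u+2^j)$. Define

$$\mu=\sigma2^{i+1},\qquad Y_s=\sum_{u-2^{i+1}<t\le s}q_t .$$

For $s\in(k-2^{i+1},k]$ one has $Y_s\le Q_k+2\mu$. Hence, whenever $q_s>0$,

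$$\min\{1,a/\sqrt{Q_k}\}\le\frac{a+\sqrt{2\mu}}{\sqrt{Y_s}} .$$

Each $s$ occurs in $D_k(2^{i+1})$ for at most $2^{i+1}$ values of $k$, with weight at most $2^{\gamma(i+1)}$. Moreover,

$$\sum_{s<u+2^j}\frac{q_s}{\sqrt{Y_s}}\le2\sqrt{Y_{u+2^j-1}}\le2(\sigma2^{j+1})^{1/2},$$

where the sum is over $s>u-2^{i+1}$ with $q_s>0$. There are at most $T2^{-j}$ values of $u$. The last term of (13), summed over $k\le T$, is thus at most

$$CT2^{-j}\,2^{(\gamma+1)i}\big(a+\sqrt{\mu}\big)(\sigma2^j)^{1/2}\le CT\sigma^\beta\sqrt l\;2^{(\gamma+3/2)(i-j_\sigma)-l/2}\le CT\sigma^\beta\sqrt l\;2^{-l/4}.$$

The first step uses $\sigma\asymp2^{-2nj_\sigma}$, and the second uses $\gamma+3/2\le2n$. Since $\alpha\ge3$, the first term of (13) sums to at most $CT\sigma^\beta\,l\,2^{-3l/(8n)}$. Summing over $l>L$, Case 3 contributes at most $CT\sigma^\beta2^{-L/(4n)}$.

Combining the three cases,

$$J\le C\big(L^\theta J^*+T\sigma^\beta2^{-L/(4n)}\big).$$

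The choice $L=\lceil4n\log_2(2+T\sigma^\beta/J^*)\rceil$ gives (8). ∎

### D. Discrete Implementation

**Algorithm 1: Multiscale velocity filter ($n=2$).** At each sample $k$:

1. Propagate the dead-reckoned position and velocity, and form $y_k$.
2. If $k>0$, refit $p_j$ on $[k-2^j,k)$ for each $j\ge1$ such that $2^j$ divides $k$.
3. If $k\ge2$, find the largest level $\hat\jmath$ satisfying (6). Output the dead-reckoned velocity plus $(\delta/\Delta t)\,p_{\hat\jmath}'(k)$.
4. Update the running sums $\sum_ty_t$ and $\sum_tty_t$.

Each fit needs only the running sums at the two ends of its block. The filter therefore stores $O(\ln k)$ real numbers and performs $O(\ln^2k)$ operations per sample. For general $n$ it keeps $n$ running sums.

## V. Lower Bounds

### A. Arbitrary Filters

**Theorem 2.** *Consider model (3) under Assumption 1. For all $1\le d<n$, $T\ge k_0$, $\sigma\in(0,1]$, and $\kappa\in[1,\infty]$,*

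$$\mathcal P(T,\sigma,\kappa)\asymp\Big[\ln\big(2+\min\{\kappa,\,T\sigma^\beta\}\big)\Big]^{1-\frac{2d}{2n-1}} .$$

*The upper bound is attained by (6)–(7). The lower bound holds even if every $\Sigma_s$ is a multiple of the identity.*

The last statement makes the lower bound valid for the diagonal body-frame covariances of [1], whatever the attitude.

*Proof.* Let $\Lambda=\min\{\kappa,T\sigma^\beta\}$. By (5) with $q=\sigma/\kappa$, one has $T\sigma^\beta/J^*\le C\Lambda$. The upper bound then follows from Theorem 1. For the lower bound, $J\ge J^*$ allows us to assume that $\Lambda$ exceeds a large constant.

*Construction.* Set

$$b=\lceil\sigma^{-1/(2n)}\rceil,\qquad M=\lfloor\Lambda^{1/(2n)}\rfloor,\qquad \lambda=\lfloor c_0(\ln M)^{1/(2n-1)}\rfloor,$$

where $c_0\le1$ is a small constant fixed below. For large $\Lambda$, one has $4\le\lambda\le M$ and $M\lambda\le\Lambda^{1/n}$.

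Starting at $k_0$, fill the horizon with as many periods as possible, each made of $M$ slots of $\lambda b$ samples. Since $T\ge c\Lambda b$, the number of periods is $N\ge T/(4M\lambda b)$.

In each period, choose one slot uniformly and independently, and call its first $b$ samples a *burst*. Let $\Sigma_s=(q_s/\nu)\mathbf I$ with

$$q_s=\frac\sigma\kappa+\frac\sigma2\,\mathbf 1\{s\text{ belongs to a burst}\}.$$

Every such sequence lies in $[\sigma/\kappa,\sigma]$.

*Loss of the Kalman filter.* The quantity $H_k(1)$ is subadditive in the sequence $(q_s)$. The constant part contributes at most $C(\sigma/\kappa)^\beta$ at each time. A burst that began $\rho$ samples ago contributes at most $\sigma b(2b)^\gamma\le Cb^{-\alpha}$ if $\rho\le2b$. If $\rho>2b$, it contributes at most $C\rho^{-\alpha}$, because any window meeting it has length above $\rho/2$. Its total contribution is thus at most $Cb^{-2d}$. By (11),

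$$J^*\le C\big(1+T(\sigma/\kappa)^\beta+Nb^{-2d}\big)\le CNb^{-2d}. \tag{14}$$

The last step uses $Nb^{-2d}\ge cT\sigma^\beta\Lambda^{-1/n}$ and $\Lambda^{1/n}\le\min\{T\sigma^\beta,\kappa^\beta\}$.

*Loss of an arbitrary filter.* Take $X_0=0$, and split each $w_s$ into independent parts corresponding to the two terms of $q_s$. Fix a period. Condition on the noise from the constant part and on the slots and burst noises of all other periods, and subtract their effects.

Fix a slot $h\le M/2$ and a time $k$ among its last $\lfloor\lambda b/2\rfloor$ samples. With probability at least $1/2$ the burst lies in a later slot. In that event the data up to $k$ are pure measurement noise, with law $\mathbb P_0$, and the target is zero.

With probability $1/M$ the burst lies in slot $h$. Given the burst noise, the data then have a law $\mathbb P_S$, which is $\mathbb P_0$ shifted by a vector $S$, and the target is a vector $v$. All burst samples have ages between $\lambda b/4$ and $\lambda b$. By (4) and $\sigma b^{2n}\asymp1$,

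$$\mathbb E\|S\|^2\le C\lambda^{2n-1},\qquad \mathbb E\|v\|^2\ge c\lambda^\gamma b^{-\alpha}.$$

Choose $c_0$ so that, by Markov's inequality, the event $\mathcal E=\{\|S\|^2\le\ln(M/2)\}$ has probability at least $11/12$. Cauchy–Schwarz and (2) then give $\mathbb E[\|v\|^2;\mathcal E]\ge\frac12\mathbb E\|v\|^2$.

On $\mathcal E$, one has $\mathbb E_0(d\mathbb P_S/d\mathbb P_0)^2=e^{\|S\|^2}\le M/2$. By Lemma 1, the average error at time $k$ is at least

$$\frac1M\,\mathbb E\Big[\mathbb E_S\|\hat x_k-v\|^2+\frac M2\,\mathbb E_0\|\hat x_k\|^2\Big]\ge\frac{\mathbb E[\|v\|^2;\mathcal E]}{2M}\ge\frac{c\lambda^\gamma b^{-\alpha}}M .$$

Sum over the chosen times, the slots $h\le M/2$, and the periods. The average of $J$ over the random sequences is at least $cN\lambda^{\gamma+1}b^{-2d}$. By (14), some sequence has

$$J/J^*\ge c\lambda^{\gamma+1}\ge c(\ln\Lambda)^\theta .\qquad∎$$

### B. Linear Filters

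Call a filter *linear* if $\hat x_k$ is an affine function of the data with deterministic, possibly time-varying, coefficients. Suppose the attitude estimate in [1] is exact. Its position and velocity corrections then reduce to the constant gains $k_v/\varepsilon$ and $k_a$, which do not depend on its covariance estimate. Sampling these equations gives a linear filter.

**Theorem 3.** *In the setting of Theorem 2, let $\kappa<\infty$ and $T\ge(\kappa/\sigma)^\beta$. For every linear filter, some constant sequence $q_s\equiv q\in[\sigma/\kappa,\sigma]$ gives*

$$J/J^*\ge c\,\kappa^{\beta(1-\beta)} .$$

*For velocity, the exponent is $3/16$.*

*Proof.* Take $\Sigma_s=(q/\nu)\mathbf I$. By (5) and (11), $J^*(q)\asymp Tq^\beta$ on the stated range. A linear filter has $J(q)=a_0+a_1q$ with $a_0,a_1\ge0$. Suppose $J\le\varrho J^*$ at both ends of the range, and put $\bar q=\sigma\kappa^{-\beta}$. Then

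$$cT\sigma^\beta\kappa^{-\beta^2}\le J(\bar q)\le J(\sigma/\kappa)+\kappa^{-\beta}J(\sigma)\le C\varrho\,T\sigma^\beta\kappa^{-\beta}.$$

Hence $\varrho\ge c\kappa^{\beta-\beta^2}$. ∎

## VI. Tilt Determination from UWB

Consider one horizontal axis of a hovering vehicle that has a gyroscope, an accelerometer, and UWB fixes, but uses no vector measurement of attitude. To first order, gyroscope noise is integrated into a tilt error, and gravity converts this error into an acceleration error $\varphi$. In normalized units,

$$\dot\varphi=w_s,\qquad \ddot X=\varphi+w_s'\qquad\text{on }(s-1,s), \tag{15}$$

with $y_k=X(k)+z_k$ as before. Here $w_s$ and $w_s'$ are the gyroscope and accelerometer noises. All noises are scalar, independent, centered, and Gaussian.

If $w'=0$, this is model (3) with $n=3$. For fixed $\sigma$, $\kappa=\infty$, and large $T$, Theorem 2 gives prices of order $(\ln T)^{3/5}$ for velocity and $(\ln T)^{1/5}$ for tilt. Accelerometer noise changes the answer, because it can imitate a change of tilt. Define $J$ and $J^*$ as before with target $\varphi(k)$, the Kalman filter being told both variance sequences.

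**Theorem 4.** *Fix $\sigma,\sigma'\in(0,1]$. For all sufficiently large $T$ and every filter for (15), there are variance sequences with $0\le\mathrm{Var}\,w_s\le\sigma$ and $0\le\mathrm{Var}\,w_s'\le\sigma'$ such that*

$$J/J^*\ge c\,\sigma\sigma'\ln T .$$

*Proof.* Put $M=\lfloor\sqrt T\rfloor-1$ and $\lambda=\lfloor(\sigma'/2)\ln(M/2)\rfloor$. For $1\le h\le M$, let slot $h$ be $[hM,hM+\lambda)$. In *scenario $h$*, the noise $w_{hM}$ has variance $\sigma$, and $w'_s$ has variance $\sigma'$ in every slot before slot $h$. All other IMU noises vanish.

*Loss of the Kalman filter.* For $k<hM$, fit a quadratic to the samples $0,\dots,\min\{k,M-1\}$. By (1), its second derivative estimates $\varphi(k)$ with mean square error at most $C\min\{k,M\}^{-5}$. At $k=hM$ and $k=hM+1$, the same estimate has error at most $C$. For later $k$, a fit on $[hM,k]$ has error at most $C(k-hM+1)^{-5}$. These estimators are linear and unbiased, so

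$$J^*\le C(1+TM^{-5})\le C$$

in every scenario.

*Loss of an arbitrary filter.* Take $X_0=0$ and choose the scenario uniformly. Fix $h\le M/2$ and a time $k$ in slot $h$. In scenarios $h,\dots,M$, the noises and data before this slot have the same law. Condition on them and subtract their effects. At most $\lambda$ observations remain.

In every scenario later than $h$, the target is zero and the remaining data are $Gw'+z$. Here $G_{ts}=t-s+\frac12$ for $t\ge s$, and $G_{ts}=0$ otherwise. Their law is $\mathbb P_0=\mathcal N(0,\Gamma)$ with $\Gamma=\mathbf I+\sigma'GG^\top$. Taking second differences, with zero initial values, is a linear map of determinant one. It turns $Gw'$ into $(w'_t+w'_{t-1})/2$, so each transformed observation has variance at most $7$. Hadamard's inequality gives $\det\Gamma\le7^\lambda$.

In scenario $h$, given $w_{hM}=v$, the target is $v$ and the data have law $\mathbb P_S=\mathcal N(S,\mathbf I)$, where

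$$S_{hM+x}=v\Big(\frac{x^2}2+\frac x2+\frac16\Big),\qquad x\ge0 .$$

Direct substitution gives $S=Gf+r$ with

$$f=(v/2,v,\dots,v)^\top,\qquad r=-\frac v{12}(1,\dots,1)^\top .$$

For $y=S+z$,

$$y^\top\Gamma^{-1}y=\min_{f'}\Big\{\frac{\|f'\|^2}{\sigma'}+\|y-Gf'\|^2\Big\}\le\frac{\|f\|^2}{\sigma'}+\|z+r\|^2 .$$

Consequently, for $|v|\le1$,

$$\mathbb E_0\Big(\frac{d\mathbb P_S}{d\mathbb P_0}\Big)^2=\mathbb E_S\frac{d\mathbb P_S}{d\mathbb P_0}\le7^{\lambda/2}\exp\Big(\frac{\|f\|^2}{2\sigma'}+\|r\|^2\Big)\le e^{2\lambda/\sigma'}\le\frac M2 .$$

Scenario $h$ has probability $1/M$, and the later scenarios have total probability at least $1/2$. By Lemma 1, the average error at time $k$ is at least $\mathbb E[v^2;|v|\le1]/(2M)\ge c\sigma/M$. Summing over the $\lambda\lfloor M/2\rfloor$ choices of $k$ shows that some scenario has $J\ge c\sigma\lambda$. Together with $J^*\le C$, this proves the theorem. ∎

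## VII. Conclusion

In the sampled linear Gaussian model with known attitude, a velocity bound governed by the supremum of the IMU covariance can be improved to the Kalman error for the actual covariance sequence, multiplied by the cube root of a logarithm. No causal filter improves this factor beyond a constant in the worst case, and linear filters lose a power of the noise range over long horizons. The same law holds for every hidden state of an integrator chain with one noise source, with exponent $1-2d/(2n-1)$.

The constants have not been optimized, and no experiments are reported. Theorem 4 is a lower bound only. The exact price for tilt with two unknown noise sources remains open, as does the price for the full nonlinear problem on $\mathbb{SE}_2(3)$.

## Appendix: Proof of Lemma 3

Write $\omega=2n-1=\alpha+\gamma$. Call an interval $(k-m,k]\subset[1,T]$ *light* if $D_k(m)\le m^{-\alpha}$, and *heavy* otherwise. Singletons are light because $q_s\le1$, and subintervals of light intervals are light. Let $\tau_s\ge1$ be the length of the longest light interval in $[1,T]$ that begins at $s$. Both sides of the lemma will be compared with

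$$\Phi=\sum_{s=1}^Tq_s\tau_s^{\gamma+1}.$$

*Lower bound for $L=1$.* Fix $k\le T$, and let $s_1\le k$ be the smallest positive index with $\rho_{s_1}\le\tau_{s_1}$. The interval $[s_1,k]$ is light, so

$$H_k(1)\ge D_k(\rho_{s_1})\ge\sum_{s\le k:\ \rho_s\le\tau_s}q_s\rho_s^\gamma .$$

Summing over $k$ and using $\tau_s\le T-s+1$ gives

$$\sum_{k=1}^TH_k(1)\ge\sum_{s=1}^Tq_s\sum_{\rho=1}^{\tau_s}\rho^\gamma\ge c\,\Phi. \tag{16}$$

*Upper bound for general $L$.* For $1\le s\le k$, put

$$h_k(s)=q_s\min\{\rho_s^\gamma,\ L\tau_s^\omega\rho_s^{-\alpha}\}.$$

The claim is that

$$H_k(L)\le2^\omega\sum_{s=1}^kh_k(s). \tag{17}$$

It suffices to consider windows of length $m\le k$, since longer windows do not increase $D_k$. Fix such an $m$, and let

$$\mathcal S=\{s\in(k-m,k]:\ L\tau_s^\omega<\rho_s^\omega\}.$$

If $\mathcal S$ is empty, then $\sum_sh_k(s)\ge D_k(m)$, as required.

Otherwise choose $s_0\in\mathcal S$ with the smallest value of $\tau_s$, and call this value $\tau$. Since $L\ge1$, one has $\tau<\rho_{s_0}$. Thus $k'=s_0+\tau\le k$, and $[s_0,k']$ is heavy by the definition of $\tau_{s_0}$. For $s\in[s_0,k']$, put $x_s=(k'-s+1)/(\tau+1)\le1$. Then

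$$h_k(s)\ge q_s\,L\tau^\omega m^{-\alpha}x_s^\gamma. \tag{18}$$

For $s\in\mathcal S$, this follows from $\tau_s\ge\tau$ and $\rho_s\le m$. For $s\notin\mathcal S$, one has $h_k(s)=q_s\rho_s^\gamma$. Here $\rho_s\ge x_s\rho_{s_0}$ because $k\ge k'$, and $s_0\in\mathcal S$ gives $\rho_{s_0}^\gamma>L\tau^\omega\rho_{s_0}^{-\alpha}\ge L\tau^\omega m^{-\alpha}$. This proves (18).

Summing (18) over the heavy interval gives

$$\sum_sh_k(s)\ge L\tau^\omega m^{-\alpha}(\tau+1)^{-\gamma}D_{k'}(\tau+1)>Lm^{-\alpha}\Big(\frac\tau{\tau+1}\Big)^\omega\ge2^{-\omega}Lm^{-\alpha},$$

which establishes (17).

Finally, split the sum over $k$ at $\rho_s=L^{1/\omega}\tau_s$. Since $\alpha>1$,

$$\sum_{k\ge s}h_k(s)\le Cq_s\big(L^{1/\omega}\tau_s\big)^{\gamma+1}=CL^\theta q_s\tau_s^{\gamma+1}.$$

By (17), $\sum_{k\le T}H_k(L)\le CL^\theta\Phi$. Combining this with (16) proves the lemma. ∎
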